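\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SRM}{\operatorname{SRM}_\phi}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\bx}{\bar{x}}
\newcommand{\Gm}{G_{\max}}

\title{Actor-Critic with Static Spectral Risk Measures:\\ Geometric Last-iterate Convergence and Tight Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A static Spectral Risk Measure (SRM) of the return can be optimized by an actor-critic method that alternates natural policy gradient steps with a closed-form update of a risk function. The existing guarantee, due to Moghimi and Ku, assumes exact inner optimization and a compact level set. It gives monotone values and a subsequence of vanishing gradients, with no rate. We remove both assumptions. In the tabular setting, for every bounded spectrum and every initialization, the law of the trajectory converges exponentially fast in the sum of the step sizes, even with one policy step per risk update. If the steps vanish or the spectrum is continuous, the limit is globally optimal for its own risk function. For spectra such as the Exponential one, constant steps reach a strict local maximum from almost every initialization. We also determine the worst-case complexity on general state spaces. For every bounded spectrum other than that of the expectation, an $\epsilon$-stationary policy costs $\exp(\Theta(1/\epsilon))$ iterations with standard Robbins--Monro steps. Doubling steps reduce this to $\tilde O(1/\epsilon)$, which is optimal up to logarithms among all step sizes and update schedules.
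\end{abstract}

\section{Introduction}
In finance, medicine and robotics, a policy with a good average return may be unacceptable because of its worst outcomes. Static risk measures address this by scoring the distribution of the whole return. Spectral Risk Measures (SRM) \citep{acerbi} form a broad family of such scores, which contains the Conditional Value-at-Risk (CVaR), Mean-CVaR and the Exponential risk measure.

An SRM is a supremum of expected concave utilities, called risk functions. \citet{mk} use this representation to build an actor-critic method. The inner level improves a softmax policy for a fixed risk function by Natural Policy Gradient (NPG), and the outer level recomputes the risk function from a distributional critic. They prove that the inner iteration converges under Robbins--Monro steps in the tabular setting. Their main theorem states that, when each inner problem is solved exactly, the objective $J$ increases to a limit and $\liminf_k\|\nabla_\theta J(\pi_{\theta_k})\|=0$.

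Three questions remain. First, implementations update the risk function after a fixed number of policy steps, so the inner problems are not solved. Second, the proof assumes a compact level set of parameters, which unrestricted softmax logits do not have. Third, the conclusion says little about the policies. It gives neither their convergence nor a rate, and the softmax gradient is small near every deterministic policy, including the worst one.

We answer these questions without changing the update rule. The main observation is that the logits store an average of all past action values, and this average satisfies a Bellman inequality for the average of all past risk functions. An average of risk functions is again a risk function, so it bounds the SRM from below at every policy. This yields a geometric rate without smoothness, a \L{}ojasiewicz inequality or any nondegeneracy assumption.

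The paper makes the following contributions:
\begin{itemize}
\item We prove geometric last-iterate convergence in the tabular setting, for every bounded spectrum, with no separation of time scales and no smallness condition on the steps (Theorem~\ref{thm:main}).
\item We show that, for the Exponential spectrum and other smooth spectra, the limit is almost always a strict local maximum (Theorem~\ref{thm:local}).
\item We give finite-time bounds for infinite horizons and general state spaces, including an $\tilde O(1/\epsilon)$ bound that tolerates critic error (Theorems~\ref{thm:general} and~\ref{thm:fast}).
\item We prove matching lower bounds for every nonconstant bounded spectrum (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\subsection{Static Risk-sensitive RL}
\citet{bg} split SRM optimization into an ordinary MDP on an extended state space and a search over risk functions. \citet{kim} obtain asymptotic global convergence under spectral constraints by training a policy for each point of a grid of risk functions. The grid grows exponentially with the number of levels of the spectrum. \citet{wang} prove global policy gradient rates for optimized certainty equivalents, where the outer variable is one scalar ranging over a finite set. These guarantees rest on searching the outer variable. We study the method that keeps one policy and one risk function, introduced in value-based form by \citet{mka} and in actor-critic form by \citet{mk}.

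The analysis of \citet{mk} adapts the block coordinate argument of \citet{zhang}. Alternation with exact policy improvement reaches local solutions for long-run CVaR \citep{xg} and finite-horizon mean-variance \citep{xy}. For distortion risk measures, \citet{vp} bound the gradient norm of policy gradient methods under smoothness assumptions. We know of no earlier last-iterate rate for the spectral actor-critic.

\subsection{Natural Policy Gradient}
For a fixed reward, NPG \citep{kakade} converges globally \citep{agarwal}, and does so geometrically with growing steps \citep{xiao}. \citet{nc} view NPG as policy iteration on averaged action values and obtain distribution-free geometric rates with doubling steps. We use this view throughout, and the inner estimate in Theorem~\ref{thm:fast} is a warm-started, inexact form of their result. Running an experts algorithm at each state against changing rewards goes back to \citet{ekm}. We also use the fact that exponential weights have nonnegative regret \citep{gm}.

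\subsection{Learning in Potential Games}
For general smooth objectives, follow the regularized leader need not converge \citep{appsb}, so the structure of the SRM matters. \citet{sk} prove an exponential rate for continuous-time fictitious play in almost every potential game and from almost every starting point. Theorem~\ref{thm:main} has no exceptional instances or starting points. Exponential lower bounds caused by accumulated payoffs are known for fictitious play \citep{ppsc} and follow the regularized leader \citep{appsa}. Our lower bound uses the same inertia, in a different construction that works for every risk-averse spectrum and matches our upper bound in the order of the exponent. Our saddle avoidance proof follows the stable manifold method of \citet{lee} and \citet{ppw}.

\section{Preliminary Studies}
Consider a Markov Decision Process (MDP) with a Borel state space $\mathcal X$, a finite action set $\mathcal A$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\xi_0$. Rewards are nonnegative, and the discounted return from any state is at most $\Gm>0$. Following \citet{bg}, we use extended states $\bx=(x,s,c)$, where
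\[
S_0=0,\qquad C_0=1,\qquad S_{t+1}=S_t+C_tR_t,\qquad C_{t+1}=\gamma C_t .
\]
Policies are Markov on the extended space, whose transition operator is denoted by $P$. We write $\PP^\pi$ for the law of the trajectory started from $\xi_0$, $G^\pi$ for its return, and $F_\pi$ for the distribution function of $G^\pi$. The return from a state-action pair is $G^\pi(\bx,a)$.

The setting is \emph{tabular} if episodes end within $H$ steps and only finitely many extended states, terminal ones included, are reachable. This is the setting of the theorems of \citet{mk}. In it we discard unreachable states and give terminal states the value zero.

\subsection{Spectral Risk Measure}
A spectrum is a nonincreasing function $\phi:[0,1]\to[0,\infty)$ with integral one, and
\[
\SRM(Z)=\int_0^1F_Z^{-1}(u)\phi(u)\,\mathrm du .
\]
All spectra in this paper are bounded. We choose the endpoint values so that $\phi$ is continuous at $0$ and $1$. At interior jumps any monotone choice is allowed. Put $L=\phi(0)\ge1$ and $B=L\Gm$.

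Let $\mathcal H$ be the set of nondecreasing, concave, $L$-Lipschitz functions $h:\mathbb R\to\mathbb R$ such that $\E h(Y)\le\SRM(Y)$ for all bounded $Y$. These are the risk functions of the supremum representation of \citet{pichler}, with the conjugate term absorbed into $h$. The set $\mathcal H$ is convex and closed under locally uniform limits.

For bounded $Z$, define the Lipschitz function $h_Z$ by $h_Z'(y)=\phi(F_Z(y))$ almost everywhere and $\E h_Z(Z)=\SRM(Z)$. With $\Phi(u)=\int_0^u\phi$, integration by parts gives
\begin{equation}\label{eq:breg}
\SRM(Y)-\E h_Z(Y)=\int_{\mathbb R}\big[\Phi(F_Z)+\phi(F_Z)(F_Y-F_Z)-\Phi(F_Y)\big]\,\mathrm dy\ \ge 0,
\end{equation}
since $\Phi$ is concave. Thus $h_Z\in\mathcal H$ and $\SRM(Z)=\max_{h\in\mathcal H}\E h(Z)$. In particular, $\SRM$ is $L$-Lipschitz in the Wasserstein-1 distance. The piecewise linear risk functions used with quantile critics are covered too: after normalizing their weights, they are the functions $h_Z$ of a step spectrum.

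\subsection{Risk-sensitive Policies}
Write $h_\pi=h_{G^\pi}$ and
\[
J(\pi)=\SRM(G^\pi),\qquad J(\pi,h)=\E h(G^\pi),\qquad W(h)=\sup_\pi J(\pi,h).
\]
Then $J(\pi,h)\le J(\pi)=J(\pi,h_\pi)$ for all $h\in\mathcal H$. Both $J(\cdot,h)$ and $J$ are $B$-Lipschitz in the total variation distance $\TV$ between trajectory laws. Define
\[
Q^\pi_h(\bx,a)=\E\big[h(s+cG^\pi(\bx,a))-h(s)\big]/c\ \in[0,B],\qquad V^\pi_h=\langle\pi,Q_h^\pi\rangle,
\]
where $\langle\pi,Q\rangle(\bx)=\sum_a\pi(a\mid\bx)Q(\bx,a)$. This action value differs from that of \citet{mk} by the term $h(s)/c$, which does not depend on the action and does not affect the policy updates. By telescoping, as in \citet{cl} and \citet{muni}, it is the ordinary action value of the bounded reward $r_h(\bx,a)=\E[h(s+cR)-h(s)\mid \bx,a]/c$:
\begin{equation}\label{eq:bellman}
Q_h^\pi=r_h+\gamma PV_h^\pi,\qquad J(\pi,h)=h(0)+\E_{\xi_0}V_h^\pi .
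\end{equation}
We denote the optimal values of this MDP by $Q_h^*$ and $V_h^*$. Allowing history-dependent policies does not increase $W(h)$.

Call $\pi$ \emph{self-consistent} if some $h\in\mathcal H$ satisfies $J(\pi)=J(\pi,h)=W(h)$. This means that $h$ solves the outer problem for $\pi$, and $\pi$ solves the inner problem for $h$ globally. We measure the failure of this condition by
\begin{equation}\label{eq:res}
\Res(\pi)=\inf_{h\in\mathcal H}\Big\{\big[J(\pi)-J(\pi,h)\big]+\big[W(h)-J(\pi,h)\big]\Big\},
\end{equation}
and call $\pi$ \emph{$\epsilon$-stationary} if $\Res(\pi)\le\epsilon$. This notion needs no differentiability and does not depend on the parameterization. For the expectation, $\Res$ is the usual optimality gap.

\section{Method}
Algorithm~\ref{alg} is the bi-level scheme of \citet{mk}, with finitely many NPG steps between updates of the risk function. We call such an update a \emph{refresh}. The schedule has \emph{period} $m$ if the refresh times are $k_n=nm$, so period one gives a single loop. The usual factor $1/(1-\gamma)$ is absorbed into the step size. The critic is exact, except in Theorem~\ref{thm:fast}. We write
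\[
T_k=\sum_{i<k}\eta_i .
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Spectral Risk Actor-Critic with Finite Inner Loops}\label{alg}
\textbf{Input:} logits $\theta_0$ with $\pi_0=\operatorname{softmax}(\theta_0)\ge e^{-\ell}$ for some $\ell<\infty$; steps $\eta_k>0$; refresh times $0=k_0<k_1<\cdots$\;
\For{$k=0,1,\dots$}{
\textbf{Risk function:} $h_k=h_{\pi_k}$ if $k$ is a refresh time, and $h_k=h_{k-1}$ otherwise\;
\textbf{Critic:} $Q_k=Q^{\pi_k}_{h_k}$\;
\textbf{Actor:} $\theta_{k+1}=\theta_k+\eta_kQ_k$ and $\pi_{k+1}=\operatorname{softmax}(\theta_{k+1})$\;
}
\end{algorithm}

\subsection{Last-iterate Convergence in the Tabular Setting}
The only requirement on the schedule is
\begin{equation}\label{eq:sched}
T_k\to\infty,\qquad \Lambda:=\sup_{n\ge1}T_{k_{n+1}}/T_{k_n}<\infty .
\end{equation}
With any fixed period, this holds for all Robbins--Monro steps, for constant steps of any size, and for geometrically growing steps. The following theorem is our main result. It is proved in Appendix~\ref{app:main}.

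\begin{theorem}\label{thm:main}
In the tabular setting, run Algorithm~\ref{alg} with any bounded spectrum, any $\theta_0$ and any schedule satisfying \eqref{eq:sched}. Then $J(\pi_{k_n})$ is nondecreasing, and there are a policy $\pi_\infty$ and constants $C,\rho>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $k$,
\[
\TV(\PP^{\pi_k},\PP^{\pi_\infty})+|J(\pi_k)-J(\pi_\infty)|+\sum_{i\ge k}\eta_i\|\nabla_\theta J(\pi_i,h_i)\|_1\le Ce^{-\rho T_k}.
\]
\item[(b)] Suppose that $\eta_k\to0$, or that $\phi$ is continuous at each value taken by $F_{\pi_\infty}$. Then $\pi_\infty$ is self-consistent and $\Res(\pi_k)\le Ce^{-\rho T_k}$ for all $k$. In the second case $\pi_\infty$ maximizes $J(\cdot,h_{\pi_\infty})$.
\item[(c)] There is $\Delta>0$, depending only on the MDP and $\phi$, such that under the hypothesis of (b), $J(\pi_0)>\max J-\Delta$ implies $J(\pi_\infty)=\max J$.
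\end{enumerate}
\end{theorem}

Part (a) implies that $\pi_k(\cdot\mid\bx)$ converges at every state visited by $\pi_\infty$. Since $T_k\to\infty$, it also gives $\liminf_k\|\nabla_\theta J(\pi_k,h_k)\|=0$. With constant steps, the whole sequence of gradients tends to zero geometrically. The form of the rate cannot be improved in general, because every action keeps probability at least $e^{-\ell-BT_k}$. The constants $C$ and $\rho$ depend on the run; uniform bounds are the subject of Section~\ref{sec:finite}.

For the idealized scheme with exact inner optimization, convergence of the values is finite. The argument, in the spirit of \citet{xg} and \citet{xy}, is also in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:exact}
In the tabular setting, let $\pi_{n+1}$ be any maximizer of $J(\cdot,h_{\pi_n})$. Then, for all large $n$, the value $J(\pi_n)$ is constant and $\pi_n$ is self-consistent.
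\end{proposition}

\subsection{Local Optimality of the Limit}
A self-consistent policy may be a saddle point. For a step spectrum such as CVaR or Mean-CVaR, this can happen to $\pi_\infty$ only if $F_{\pi_\infty}$ takes a value at which $\phi$ jumps. Otherwise \eqref{eq:breg} shows that $J=J(\cdot,h_{\pi_\infty})$ near $\pi_\infty$, and Theorem~\ref{thm:main}(b) makes $\pi_\infty$ a local maximizer. The next theorem, proved in Appendix~\ref{app:local}, treats smooth spectra.

\begin{theorem}\label{thm:local}
In the tabular setting, let $\phi$ be $C^1$ on $[0,1]$, and real analytic with $\phi'<0$ on $(0,1)$. Fix any constant step $\eta>0$ and any period $m$. For Lebesgue-almost every $\theta_0$, the law of $G^{\pi_\infty}$ is a strict local maximizer of $\SRM$ among all attainable return laws.
\end{theorem}

This covers the Exponential spectrum $\alpha e^{-\alpha u}/(1-e^{-\alpha})$ for $\alpha>0$ and the Dual Power spectrum $\alpha(1-u)^{\alpha-1}$ for $\alpha\ge2$.

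\subsection{Iteration Complexity on General State Spaces}\label{sec:finite}
We now allow an infinite horizon, Borel states and arbitrary bounded reward distributions. The next two theorems are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:general}
If $\eta_k\to0$ and $T_k\to\infty$, then for any refresh times $J(\pi_{k_n})$ is nondecreasing and $\Res(\pi_{k_n})\to0$. If $\eta_k=\eta_0(k+1)^{-p}$ with $0<p<1$ and the period is $m$, then
\[
\min_{k\le K}\Res(\pi_k)\le\frac{4\Gm}{(1-p)\log K}
\]
for all $K$ above a threshold depending only on $(p,\eta_0,m,\ell,L,\Gm,\gamma)$.
\end{theorem}

The bound is slow because the logits remember outdated risk functions. Doubling the step at every iteration makes them forget. Say that the critic is \emph{$\zeta$-accurate} if each return law it reports, for $G^{\pi_k}$ and for every $G^{\pi_k}(\bx,a)$, is supported in $[0,\Gm]$ and lies within Wasserstein-1 distance $\zeta$ of the true law. The algorithm then computes $h_k$ and the action values from the reported laws.

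\begin{theorem}\label{thm:fast}
Let $0<\epsilon\le\Gm$ and
\[
u=\Big\lceil\frac{\log(4B/\epsilon)}{1-\gamma}\Big\rceil,\qquad w=\Big\lceil\log_2\frac{16B}{(1-\gamma)\epsilon}\Big\rceil,\qquad N=\Big\lceil\frac{2\Gm}{\epsilon}\Big\rceil .
\]
Run Algorithm~\ref{alg} with a $\zeta$-accurate critic, period $m=uw$, and steps $\eta_k=2^k\eta_0$ with $\eta_0\ge\ell/B$. Then
\[
\min_{n<N}\Res(\pi_{nm})\le\epsilon+\frac{10wL\zeta}{(1-\gamma)^2}.
\]
\end{theorem}

The number of iterations is $O\big(\frac{\Gm}{(1-\gamma)\epsilon}\log^2\frac{2B}{(1-\gamma)\epsilon}\big)$. It does not depend on the numbers of states and actions, and it depends on the spectrum only through $\log\phi(0)$. Both theorems are sharp in $\epsilon$, as we show in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\phi$ be any nonconstant bounded spectrum. There are $C,\rho,\epsilon_0>0$, depending only on $\phi$, such that for each $0<\epsilon\le\epsilon_0$ some tabular one-step problem, with at most $C/\epsilon$ actions and rewards in $[0,2]$, has the following property. Start Algorithm~\ref{alg} from the uniform policy, with any steps and any refresh times. If $\Res(\pi_K)\le\epsilon$, then $T_K\ge e^{\rho/\epsilon}$ and at least $\rho/\epsilon$ refreshes precede iteration $K$.
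\end{theorem}

Since $T_K^2\le K\sum_i\eta_i^2$, every fixed Robbins--Monro sequence needs $\exp(\Omega(1/\epsilon))$ iterations. So does every fixed polynomially bounded sequence. This matches Theorem~\ref{thm:general}, and the bound on the number of refreshes matches Theorem~\ref{thm:fast}.

\subsection{Discussion}
Theorems~\ref{thm:main} and~\ref{thm:lower} describe different phases of a run. The final approach is always exponential in $T_k$, but it can be preceded by a long phase in which each improvement must overcome all the preferences accumulated so far. This phase is caused by risk aversion: for the expectation, NPG with constant steps has an $O(1/K)$ optimality gap \citep{agarwal}.

The results have limits. Apart from Theorem~\ref{thm:main}(c), they do not assert global optimality for $J$. They concern the full softmax class, and do not cover offline constraints or deterministic actors. Finally, when the steps do not vanish and $F_{\pi_\infty}$ hits a jump of $\phi$ exactly, we prove convergence but leave self-consistency of the limit open.

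\section{Conclusion}
The spectral risk actor-critic needs neither exact inner optimization nor bounded parameters in order to converge. In the tabular setting its last iterate converges exponentially fast in the accumulated step size, for every bounded spectrum. Its worst-case cost is governed by the steps: it is exponential in $1/\epsilon$ under the Robbins--Monro condition and nearly linear with doubling steps. Extending the last-iterate analysis to critics learned from samples is a natural next step.

\appendix

\section{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:exact}}\label{app:main}
Put $V_k=\langle\pi_k,Q_k\rangle$ and $v_k=J(\pi_k,h_k)$. Then $v_k\le J(\pi_k)$, with equality at refresh times. The actor update can be written as
\begin{equation}\label{eq:update}
\eta_k(Q_k-V_k)=\log\frac{\pi_{k+1}}{\pi_k}+\log Z_k,\qquad Z_k=\big\langle\pi_k,e^{\eta_k(Q_k-V_k)}\big\rangle .
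\end{equation}
Jensen's inequality and Hoeffding's lemma give $0\le\log Z_k\le\eta_k^2B^2/8$.

We use two standard facts about the MDP \eqref{eq:bellman}. The first is the performance difference identity \citep{kl},
\begin{equation}\label{eq:pdl}
J(\pi',h)-J(\pi,h)=\E_{\pi'}\sum_{t\ge0}\gamma^t\big[Q_h^\pi(\bar X_t,A_t)-V_h^\pi(\bar X_t)\big].
\end{equation}
The second follows by iterating the monotone Bellman operators. For a bounded function $U$ and a constant $\delta\ge0$,
\begin{equation}\label{eq:compare}
\begin{aligned}
U\le\langle\pi,r_h+\gamma PU\rangle+\delta\ &\Longrightarrow\ U\le V_h^\pi+\delta/(1-\gamma),\\
U\ge\max_a(r_h+\gamma PU)-\delta\ &\Longrightarrow\ U\ge V_h^*-\delta/(1-\gamma).
\end{aligned}
\end{equation}
The first two lemmas do not require the tabular setting.

\begin{lemma}[Improvement]\label{lem:improve}
The sequence $v_k$ is nondecreasing, lies in $[0,\Gm]$, and so has a limit $J_\infty$. In the tabular setting,
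\[
2\gamma^H\,\TV(\PP^{\pi_{k+1}},\PP^{\pi_k})^2\le\eta_k(v_{k+1}-v_k).
\]
\end{lemma}
\begin{proof}
A refresh maximizes $J(\pi_{k+1},\cdot)$, so $v_{k+1}\ge J(\pi_{k+1},h_k)$ whether or not one occurs. By \eqref{eq:update}, \eqref{eq:pdl} and $\log Z_k\ge0$,
\[
\eta_k(v_{k+1}-v_k)\ge\E_{\pi_{k+1}}\sum_t\gamma^t\,\KL\big(\pi_{k+1}(\cdot\mid\bar X_t)\,\|\,\pi_k(\cdot\mid\bar X_t)\big)\ge0 .
\]
Also $v_0=J(\pi_0)\ge0$ and $v_k\le J(\pi_k)\le\Gm$. In the tabular setting, the chain rule bounds the middle expression below by $\gamma^H\KL(\PP^{\pi_{k+1}}\|\PP^{\pi_k})$, and Pinsker's inequality completes the proof.
\end{proof}

For $k\ge1$ let $\bar Q_k=T_k^{-1}\sum_{i<k}\eta_iQ_i$, and define $\bar V_k$, $\bar v_k$ and $\bar h_k$ in the same way. Then $\bar h_k\in\mathcal H$ and $\pi_k\propto\pi_0\exp(T_k\bar Q_k)$. Since $r_h$ is linear in $h$, averaging \eqref{eq:bellman} gives
\begin{equation}\label{eq:avg}
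\bar Q_k=r_{\bar h_k}+\gamma P\bar V_k,\qquad \bar v_k=\bar h_k(0)+\E_{\xi_0}\bar V_k .
\end{equation}
If $T_k\to\infty$, then $\bar v_k\to J_\infty$. The functions $\bar h_k$ are $L$-Lipschitz with $\bar h_k(0)\in[-B,\Gm]$. Hence every subsequence has a further subsequence that converges locally uniformly to an element of $\mathcal H$.

\begin{lemma}[Averaged Bellman inequalities]\label{lem:avg}
Let $\omega_k=T_k^{-1}\big(\ell+\frac{B^2}{8}\sum_{i<k}\eta_i^2\big)$. At every state,
\[
\bar V_k\le\langle\pi_k,\bar Q_k\rangle\le\max_a\bar Q_k\le\bar V_k+\omega_k .
\]
Consequently $\bar v_k\le J(\pi_k,\bar h_k)\le W(\bar h_k)\le\bar v_k+\omega_k/(1-\gamma)$.
\end{lemma}
\begin{proof}
Summing \eqref{eq:update} gives
\[
T_k(\bar Q_k-\bar V_k)=\log\frac{\pi_k}{\pi_0}+\sum_{i<k}\log Z_i .
\]
The mean of the right side under $\pi_k$ is at least $\KL(\pi_k\|\pi_0)\ge0$, and its maximum is at most $T_k\omega_k$. The last assertion follows from \eqref{eq:avg} and \eqref{eq:compare} with $U=\bar V_k$.
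\end{proof}

The next lemma is the source of the geometric rate. It uses only the lower inequality of Lemma~\ref{lem:avg}, which has no error term.

\begin{lemma}[Rate of the values]\label{lem:rate}
In the tabular setting, if $T_k\to\infty$, there are $C,\rho>0$ such that $J_\infty-J(\pi_k)\le Ce^{-\rho T_k}$ for all $k$.
\end{lemma}
\begin{proof}
Otherwise, for each integer $j\ge1$ there is an index $k(j)$ with
\begin{equation}\label{eq:contra}
J_\infty-J(\pi_{k(j)})>j\,\Gm\,e^{-T_{k(j)}/j}.
\end{equation}
The left side is at most $\Gm$, so $T_{k(j)}>j\log j$ and $k(j)\to\infty$. Pass to a subsequence along which $\bar h_k\to h\in\mathcal H$, $\bar Q_k\to Q$ and $\bar V_k\to V$. By \eqref{eq:avg} and Lemma~\ref{lem:avg},
\[
Q=r_h+\gamma PV,\qquad V\le\max_aQ,\qquad h(0)+\E_{\xi_0}V=J_\infty .
\]
Choose $\delta>0$ such that each of the finitely many gaps $\max_bQ(\bx,b)-Q(\bx,a)$ is either zero or at least $2\delta$. Suppose that $a$ has a positive gap at $\bx$ and that $b$ maximizes $Q(\bx,\cdot)$. For large $k$ in the subsequence we have $\bar Q_k(\bx,b)-\bar Q_k(\bx,a)\ge\delta$, so
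\[
\pi_k(a\mid\bx)\le\frac{\pi_k(a\mid\bx)}{\pi_k(b\mid\bx)}\le e^{\ell-\delta T_k}.
\]
Thus $V\le\max_aQ\le\langle\pi_k,r_h+\gamma PV\rangle+B|\mathcal A|e^{\ell-\delta T_k}$. By \eqref{eq:compare}, and because $h\in\mathcal H$,
\[
J(\pi_k)\ge J(\pi_k,h)\ge J_\infty-\frac{B|\mathcal A|e^{\ell}}{1-\gamma}\,e^{-\delta T_k}.
\]
This contradicts \eqref{eq:contra} for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Below, $C$ and $\rho$ denote positive constants that may change from line to line. Monotonicity of $J(\pi_{k_n})=v_{k_n}$ is Lemma~\ref{lem:improve}. If $n\ge1$ and $k_n\le i<k_{n+1}$, then $v_i\ge J(\pi_{k_n})$ and $T_{i+1}\le\Lambda T_{k_n}$. Lemma~\ref{lem:rate} therefore gives
\[
J_\infty-v_i\le Ce^{-\rho T_{i+1}},
\]
and enlarging $C$ covers the indices $i<k_1$.

Let $t_i=\TV(\PP^{\pi_{i+1}},\PP^{\pi_i})$. For an integer $j\ge0$, the set $I_j=\{i:j\le T_{i+1}<j+1\}$ is a finite interval, possibly empty. It satisfies $\sum_{I_j}\eta_i\le j+1$ and $\sum_{I_j}(v_{i+1}-v_i)\le Ce^{-\rho j}$. By Lemma~\ref{lem:improve} and the Cauchy--Schwarz inequality, $\sum_{I_j}t_i\le C\sqrt{j+1}\,e^{-\rho j/2}$. Summing over $j\ge\lfloor T_k\rfloor$ gives
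\begin{equation}\label{eq:length}
\sum_{i\ge k}t_i\le Ce^{-\rho T_k}.
\end{equation}
So the trajectory laws converge at this rate. Their limit is $\PP^{\pi_\infty}$ for any accumulation point $\pi_\infty$ of the policies, because $\pi\mapsto\PP^\pi$ is continuous. The Lipschitz property of $J$ gives the bound on the values and $J(\pi_\infty)=J_\infty$.

It remains to bound the gradients. Let $D_i(\bx,a)$ be the probability that an episode of $\pi_i$ contains $(\bx,a)$. An extended state occurs at most once in an episode, so the policy gradient formula reads
\[
\frac{\partial J(\pi_i,h_i)}{\partial\theta(\bx,a)}=c\sum_b\frac{D_i(\bx,a)D_i(\bx,b)}{\sum_{a'}D_i(\bx,a')}\big[Q_i(\bx,a)-Q_i(\bx,b)\big],
\]
with $h_i$ held fixed. If $D_i(\bx,a)$ or $D_i(\bx,b)$ tends to zero, the term indexed by $b$ is $O(e^{-\rho T_i})$. Otherwise both are bounded away from zero. In that case $\eta_i[Q_i(\bx,a)-Q_i(\bx,b)]$, which is the increment of $\log(D_i(\bx,a)/D_i(\bx,b))$ from $i$ to $i+1$, is $O(t_i)$. Hence
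\[
\eta_i\|\nabla_\theta J(\pi_i,h_i)\|_1\le C\big(t_i+\eta_ie^{-\rho T_i}\big).
\]
For $i\ge k_1$ we have $T_{i+1}\le\Lambda T_i$, so $\eta_ie^{-\rho T_i}\le\int_{T_i}^{T_{i+1}}e^{-\rho t/\Lambda}\,\mathrm dt$. Together with \eqref{eq:length}, this proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\eta_k\to0$, then $\omega_k\to0$. Let $h$ be a subsequential limit of $\bar h_k$. Passing to the limit in Lemma~\ref{lem:avg} gives $J(\pi_\infty,h)=W(h)=J_\infty=J(\pi_\infty)$.

Suppose instead that $\phi$ is continuous at the values of $F_{\pi_\infty}$, and let $h=h_{\pi_\infty}$. By (a) and dominated convergence, $h_k\to h$ uniformly on $[0,\Gm]$. We show by backward induction over time that $V_k\to V_h^*$ at every state. This is clear at terminal states. If it holds at all successors of $\bx$, then $Q_k(\bx,\cdot)\to Q_h^*(\bx,\cdot)$ by \eqref{eq:bellman}, and $\bar Q_k(\bx,\cdot)$ has the same limit. Since $T_k\to\infty$, the probability of every action outside $\arg\max Q_h^*(\bx,\cdot)$ tends to zero, and $V_k(\bx)\to V^*_h(\bx)$. It follows that $W(h)=\lim v_k=J(\pi_\infty)=J(\pi_\infty,h)$.

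In both cases, inserting this $h$ in \eqref{eq:res} gives $\Res(\pi_k)\le3B\,\TV(\PP^{\pi_k},\PP^{\pi_\infty})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and Proposition~\ref{prop:exact}]
For $h\in\mathcal H$, let $\mu(h)$ be the infimum of $J$ over the maximizers of $J(\cdot,h)$. By \eqref{eq:pdl}, these are the policies that almost surely choose actions in the sets $\arg\max Q_h^*(\bx,\cdot)$. There are finitely many families of such sets, so $\mu$ takes finitely many values. Also $\mu(h)\ge W(h)$.

If $\pi$ is self-consistent with risk function $h$, then $J(\pi)=W(h)\le\mu(h)\le J(\pi)$. Self-consistent policies therefore have finitely many values. Choose $\Delta>0$ so that none of these lies strictly between $\max J-\Delta$ and $\max J$. Part (c) follows from $J(\pi_\infty)\ge J(\pi_0)$.

For the exact scheme,
\[
J(\pi_n)\le W(h_{\pi_n})\le\mu(h_{\pi_n})\le J(\pi_{n+1}).
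\]
The sequence $\mu(h_{\pi_n})$ is nondecreasing in a finite set, so it is eventually constant. For all large $n$ these inequalities are then equalities, which proves the proposition.
\end{proof}

\section{Proof of Theorem \ref{thm:local}}\label{app:local}
We use the following consequence of the center-stable manifold theorem \citep[Theorem III.7]{shub}. Let $p$ be a fixed point of a $C^1$ map $\Psi$, and suppose that $D\Psi(p)$ is invertible and has an eigenvalue of modulus greater than one. Then $p$ has a neighborhood $U$ such that the points whose forward orbits stay in $U$ lie in a $C^1$ disc of positive codimension.

\paragraph{The update map.}
Let $z_1<\dots<z_M$ be the attainable total returns, and for $j<M$ let $F_j(\pi)=F_\pi(z_j)$. Up to a term that does not depend on $a$,
\begin{equation}\label{eq:qformula}
Q^{\pi'}_{h_\pi}(\bx,a)=-\frac1c\sum_{j<M}(z_{j+1}-z_j)\,\phi(F_j(\pi))\,\PP\big(s+cG^{\pi'}(\bx,a)\le z_j\big).
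\end{equation}
The probabilities here are polynomials in the policies. Extend $\phi$ to a $C^1$ function on $\mathbb R$. Then the map $\Psi:\pi_{nm}\mapsto\pi_{(n+1)m}$ extends to a $C^1$ map on a neighborhood of the policy polytope in its affine hull.

Modulo constants at each state, $\Psi$ acts on logits as $\theta\mapsto\theta+\eta\Gamma(\pi_\theta)$, where $\Gamma$ is a sum of $m$ terms \eqref{eq:qformula} and is $C^1$ on the closed polytope. This map is real analytic, since $0<F_j(\pi_\theta)<1$. Its Jacobian tends to the identity as $\pi_\theta$ approaches a deterministic policy, because the derivative of the softmax tends to zero. The Jacobian determinant is thus a nonzero analytic function and vanishes only on a null set. By the inverse function theorem, preimages of null sets under this map, and under its iterates, are null.

\paragraph{The limit policy.}
Fix a run, let $h=h_{\pi_\infty}$, and put $\mathcal A^*(\bx)=\arg\max Q_h^*(\bx,\cdot)$. As $\phi$ is Lipschitz, Theorem~\ref{thm:main}(a) shows that $h_k\to h$ geometrically in $k$. If $Q_k(\bx,\cdot)\to Q_h^*(\bx,\cdot)$ geometrically, then $\theta_k(\bx,\cdot)-k\eta Q_h^*(\bx,\cdot)$ converges geometrically. So $\pi_k(\cdot\mid\bx)$ converges geometrically to a distribution with support exactly $\mathcal A^*(\bx)$, and $V_k(\bx)\to V^*_h(\bx)$ geometrically. By backward induction this holds at every state. Hence $\pi_k\to\pi_\infty$ and $\Psi(\pi_\infty)=\pi_\infty$. Moreover, $\pi_\infty$ lies in the relative interior of the face $\mathcal F$ of policies supported on the sets $\mathcal A^*(\bx)$.

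\paragraph{Case 1: all policies in $\mathcal F$ have the same return law.}
Call this law $\nu_\infty$. The attainable laws form a polytope, namely the convex hull of the laws of deterministic policies. Every maximizer of $J(\cdot,h)$ agrees with a member of $\mathcal F$ on the states it visits. So $\nu_\infty$ is the unique maximizer of the linear functional $\nu\mapsto\int h\,\mathrm d\nu$ on this polytope, and there is $\kappa>0$ with
\[
\int h\,\mathrm d\nu\le J(\pi_\infty)-\kappa\|\nu-\nu_\infty\|_1
\]
for all attainable $\nu$. By \eqref{eq:breg}, the SRM of $\nu$ exceeds $\int h\,\mathrm d\nu$ by $O(\|\nu-\nu_\infty\|_1^2)$. Thus $\nu_\infty$ is a strict local maximizer.

\paragraph{Case 2: some $F_j$ is not constant on $\mathcal F$.}
We compute $D\Psi(\pi_\infty)$. The map $\Psi$ multiplies each coordinate $\pi(a\mid\bx)$ by a positive $C^1$ factor, and the coordinates with $a\notin\mathcal A^*(\bx)$ vanish at $\pi_\infty$. Hence the derivative preserves the tangent space of $\mathcal F$ and acts on the quotient by a positive diagonal matrix.

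On $\mathcal F$, use as coordinates the logits of the actions in $\mathcal A^*(\bx)$, modulo constants at each state. For these state-action pairs, let $\mathsf D$ be the diagonal matrix of visit probabilities under $\pi_\infty$, and let $\mathsf C$ be the diagonal matrix of the components $c$. Define
\begin{gather*}
b_j(\bx,a)=\PP\big(s+cG^{\pi_\infty}(\bx,a)\le z_j\big)-\sum_{a'}\pi_\infty(a'\mid\bx)\,\PP\big(s+cG^{\pi_\infty}(\bx,a')\le z_j\big),\\
\lambda_j=-(z_{j+1}-z_j)\,\phi'(F_j(\pi_\infty))\ge0,\qquad \mathsf K=\sum_j\lambda_jb_jb_j^\top .
\end{gather*}
By the policy gradient formula, the gradient of $F_j$ at $\pi_\infty$ is $\mathsf Db_j$. For every $\pi'\in\mathcal F$ we have $Q_h^{\pi'}=Q_h^*$, which is constant on each $\mathcal A^*(\bx)$. So on $\mathcal F$ we may replace $\phi(F_j(\pi))$ in \eqref{eq:qformula} by $\phi(F_j(\pi))-\phi(F_j(\pi_\infty))$. Each of the $m$ steps then contributes the same first-order term, and the derivative of $\Psi$ along $\mathcal F$ is induced by
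\[
I+m\eta\,\mathsf C^{-1}\mathsf K\mathsf D .
\]
The matrix $\mathsf C^{-1}\mathsf K\mathsf D$ annihilates vectors that are constant at each state, so its nonzero eigenvalues are unchanged on passing to the quotient. They are the nonzero eigenvalues of the positive semidefinite matrix $(\mathsf D\mathsf C^{-1})^{1/2}\mathsf K(\mathsf D\mathsf C^{-1})^{1/2}$.

This last matrix is not zero. Take $j$ with $F_j$ nonconstant on $\mathcal F$. For $\pi\in\mathcal F$, the law $\PP^\pi$ is absolutely continuous with respect to $\PP^{\pi_\infty}$. Hence $0<F_j(\pi_\infty)<1$ and $\lambda_j>0$. Telescoping gives $F_j(\pi)-F_j(\pi_\infty)=\E_\pi\sum_tb_j(\bar X_t,A_t)$, so absolute continuity also forces $\mathsf Db_j\ne0$. Therefore $D\Psi(\pi_\infty)$ is invertible and has an eigenvalue greater than one.

\paragraph{Conclusion of the proof.}
Each limit that falls under Case 2 has a neighborhood $U$ as in the center-stable manifold theorem. Countably many of these neighborhoods cover all such limits. An orbit converging to one of them eventually stays in one of these neighborhoods, so some iterate lies in one of countably many null sets. Since preimages of null sets are null, Case 2 occurs only for a null set of $\theta_0$. \qed

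\section{Proof of Theorems \ref{thm:general} and \ref{thm:fast}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Monotonicity is Lemma~\ref{lem:improve}. At a refresh time $k\ge1$, insert $\bar h_k$ in \eqref{eq:res}. Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:resbound}
\Res(\pi_k)\le v_k-\bar v_k+\omega_k/(1-\gamma).
\end{equation}
Both $v_k$ and $\bar v_k$ tend to $J_\infty$, and $\omega_k\to0$. This proves the first assertion.

For $\eta_k=\eta_0(k+1)^{-p}$ we have
\[
\bar v_{k+1}-\bar v_k=\frac{\eta_k}{T_{k+1}}(v_k-\bar v_k)\ge0,\qquad \frac{1-p}{k+1}\le\frac{\eta_k}{T_{k+1}}\le\frac1{k+1}.
\]
Sum over $\sqrt K\le k<K$. The increments of $\bar v_k$ total at most $\Gm$, while $\sum1/(k+1)\ge\frac13\log K$ for large $K$. So some $k$ in this range has $v_k-\bar v_k\le3\Gm/((1-p)\log K)$. Let $k'>\sqrt K-m$ be the last refresh time not after $k$. Then
\[
v_{k'}-\bar v_{k'}\le v_k-\bar v_k+m\Gm/(k'+1).
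\]
The last term and $\omega_{k'}$ are at most a constant times a negative power of $K$, with constants depending only on the listed parameters. Applying \eqref{eq:resbound} at $k'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Put $\beta=L\zeta$. Fix $n$, and let $h\in\mathcal H$ be the risk function used for $nm\le i<(n+1)m$. The action values $\hat Q_i$ computed by the critic always lie in $[0,B]$, and in this block they satisfy $|\hat Q_i-Q_h^{\pi_i}|\le\beta$. Since $h$ and $\SRM$ are $L$-Lipschitz, and $h$ attains the SRM of the reported law,
\begin{equation}\label{eq:outererr}
J(\pi_{nm})-J(\pi_{nm},h)\le2\beta .
\end{equation}

The exponential update satisfies $\langle\pi_{i+1}-\pi_i,\hat Q_i\rangle\ge0$. Hence $V_h^{\pi_i}\le\langle\pi_{i+1},Q_h^{\pi_i}\rangle+2\beta$, and \eqref{eq:compare} gives $V_h^{\pi_{i+1}}\ge V_h^{\pi_i}-2\beta/(1-\gamma)$ within the block.

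Let $e_i=\|V_h^*-V_h^{\pi_i}\|_\infty$ and $\beta'=3w\beta/(1-\gamma)$. Take $j$ and $k=j+w$ with $nm\le j<k\le(n+1)m$. The preceding inequality shows that
\[
Q_h^*-\gamma e_j-\beta'\le\hat Q_i\le Q_h^{\pi_k}+\beta'\qquad(j\le i<k).
\]
In the average $\tilde Q=T_k^{-1}\sum_{i<k}\eta_i\hat Q_i$, the indices $i<j$ have total weight $T_j/T_k\le2^{-w}$. Therefore
\[
Q_h^*-\gamma e_j-\beta'-2^{-w}B\le\tilde Q\le Q_h^{\pi_k}+\beta'+2^{-w}B .
\]
At each state, $\pi_k$ maximizes $\langle\pi,\tilde Q\rangle-\KL(\pi\|\pi_0)/T_k$. Comparison with a point mass gives $\langle\pi_k,\tilde Q\rangle\ge\max_a\tilde Q-\ell/T_k$. Since $T_k\ge2^{w-1}\eta_0$, we have $\ell/T_k\le2^{1-w}B$. Combining these bounds,
\[
e_{j+w}\le\gamma e_j+2\beta'+2^{2-w}B .
\]
Apply this $u$ times, starting from $e_{nm}\le B$. By the choice of $u$ and $w$,
\[
W(h)-J(\pi_{(n+1)m})\le e_{(n+1)m}\le\frac\epsilon2+\frac{6w\beta}{(1-\gamma)^2}.
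\]
Together with \eqref{eq:outererr}, this yields
\[
\Res(\pi_{nm})\le4\beta+W(h)-J(\pi_{nm})\le J(\pi_{(n+1)m})-J(\pi_{nm})+\frac\epsilon2+\frac{10w\beta}{(1-\gamma)^2}.
\]
The increments of $J$ over $n<N$ sum to at most $\Gm$, so one of them is at most $\epsilon/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The actions form a ladder. Each rung pays slightly more than the one below and has a slightly larger probability of paying nothing. We show that a policy is far from stationary until it reaches the top. However, the risk function of a policy on the low rungs penalizes the high ones, and this penalty accumulates in the logits.

\paragraph{The instance.}
Since $\phi$ is not constant, $\phi(1)<1$. Put $g=(1-\phi(1))/2$ and $\kappa=1-g=\phi(1)+g$. By continuity of $\phi$ at $0$ and $1$, we can fix $\sigma\in(0,1/2)$ and a positive integer $d$, depending only on $\phi$, such that
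\begin{equation}\label{eq:consts}
(3+L)\sigma+L/d\le g/2,\qquad \phi(1-\sigma)-\kappa\phi(\sigma)/L\le-g/2 .
\end{equation}
Let $n=\lfloor g\sigma/(4\epsilon)\rfloor$, and take $\epsilon_0$ small enough that $n>2d$. Set
\[
\delta=\sigma/n,\qquad E=(4/g)\log(1/\sigma),\qquad M=\lceil ne^{dLE}/\sigma\rceil .
\]
There are $M$ actions of type $0$ and one action of each type $b=1,\dots,n$, which makes $O(1/\epsilon)$ actions. An action of type $b$ pays $0$ with probability $p_b=\kappa\delta b/L\le\sigma/L$. Otherwise it pays $1+\delta(b+U)$, with $U$ uniform on $\{1,\dots,d\}$. All rewards lie in $[0,2]$. We write $\pi(b)$ for the total probability of type $b$.

For $h\in\mathcal H$ and any integer $b$, let $f(b)=\E h(1+\delta(b+U))$. For $0\le b\le n$ define
\begin{equation}\label{eq:incr}
I_h(b)=(1-p_b)\big[f(b+1)-f(b)\big]-\frac{\kappa\delta}{L}\big[f(b+1)-h(0)\big]\ \le L\delta .
\end{equation}
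For $b<n$, this is the action value of type $b+1$ minus that of type $b$.

\begin{lemma}[No stationary policy below the top]\label{lem:nostat}
If $\pi(n)\le\sigma$, then $\Res(\pi)\ge g\delta/2>\epsilon$.
\end{lemma}
\begin{proof}
Fix $h\in\mathcal H$ and put $e=J(\pi)-J(\pi,h)$. Since $\E h(G^\pi-\delta)\le\SRM(G^\pi-\delta)=J(\pi)-\delta$, we have $\E[h(G^\pi)-h(G^\pi-\delta)]\ge\delta-e$. The event $G^\pi=0$ contributes at most $\sigma\delta$, so
\[
\sum_{b=0}^n\pi(b)(1-p_b)\big[f(b)-f(b-1)\big]\ge(1-\sigma)\delta-e .
\]
With $y_i=1+\delta i$,
\[
d\,\big[f(b+1)-2f(b)+f(b-1)\big]=\big[h(y_{b+d+1})-h(y_{b+d})\big]-\big[h(y_{b+1})-h(y_b)\big]\ge-L\delta .
\]
Also $f(b+1)-h(0)\le L(1+2\sigma)$ for $b\le n$. These three bounds give
\[
\sum_{b=0}^n\pi(b)I_h(b)\ge\delta\big(1-\sigma-L/d-\kappa(1+2\sigma)\big)-e\ge\delta(g-3\sigma-L/d)-e .
\]
The term $b=n$ is at most $\sigma L\delta$. Consider the policy that moves the mass of each type $b<n$ to type $b+1$. By \eqref{eq:consts}, it shows that
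\[
W(h)-J(\pi,h)\ge\sum_{b<n}\pi(b)I_h(b)\ge g\delta/2-e .
\]
Add $e$ and take the infimum over $h$. Finally, $g\delta/2\ge2\epsilon$ by the choice of $n$.
\end{proof}

Call $\pi$ \emph{$b$-low} if the types above $b$ have total probability at most $\sigma$.

\begin{lemma}[Penalty on high rungs]\label{lem:penalty}
If $\pi$ is $b$-low and $b+d\le a<n$, then $I_{h_\pi}(a)\le-g\delta/2$.
\end{lemma}
\begin{proof}
For $y\ge1+\delta(b+d)$ we have $F_\pi(y)\ge1-\sigma$, so $0\le f(a+1)-f(a)\le\delta\phi(1-\sigma)$. For $y<1$ we have $F_\pi(y)\le\sigma$, so $f(a+1)-h_\pi(0)\ge h_\pi(1)-h_\pi(0)\ge\phi(\sigma)$. Insert these in \eqref{eq:incr} and use \eqref{eq:consts}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may take $\theta_0=0$. Actions of the same type then share a logit, denoted $\theta_k(b)$, and
\[
\theta_k(a+1)-\theta_k(a)=\sum_{i<k}\eta_iI_{h_i}(a).
\]
Suppose that $\Res(\pi_K)\le\epsilon$. By Lemma~\ref{lem:nostat}, $\pi_K(n)>\sigma$. For $0\le b<n$, let $\tau_b\le K$ be the first iteration at which the policy is not $b$-low, and put $t_b=T_{\tau_b}$. The times $\tau_b$ are nondecreasing in $b$. For $i<\tau_b$, the function $h_i$ comes from a $b$-low policy.

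First consider $k=\tau_0$. By \eqref{eq:incr} and Lemma~\ref{lem:penalty}, $\theta_k(a)-\theta_k(0)\le dL\delta t_0$ for every $a$. Hence
\[
\sigma<\sum_{a\ge1}\pi_k(a)\le\frac nM e^{dL\delta t_0}\le\sigma e^{dL(\delta t_0-E)} .
\]
It follows that $\delta t_b\ge\delta t_0>E$ for all $b$.

Next let $b+d<n$ and $k=\tau_{b+d}$. For $b+d\le a<n$, the same two bounds give
\[
\theta_k(a+1)-\theta_k(a)\le Y:=-\tfrac g2\,\delta t_b+L\delta\,(t_{b+d}-t_b).
\]
Summing $\pi_k(a+1)\le e^Y\pi_k(a)$ over these $a$ yields $\sigma<e^Y$. Thus $Y>\log\sigma=-gE/4>-g\delta t_b/4$, which rearranges to
\begin{equation}\label{eq:growth}
t_{b+d}\ge\Big(1+\frac g{4L}\Big)t_b .
\end{equation}
Moreover, the interval $[\tau_b,\tau_{b+d})$ contains a refresh time. If it did not, every $h_i$ with $i<\tau_{b+d}$ would come from a $b$-low policy. We could then replace $Y$ by $-\frac g2\delta t_{b+d}<-gE/2<\log\sigma$, contradicting $\sigma<e^Y$.

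Apply these conclusions with $b=0,d,\dots,(j-1)d$, where $j=\lfloor(n-1)/d\rfloor$. At least $j$ refreshes precede iteration $K$. By \eqref{eq:growth} and $t_0>E/\delta>1$, we also have $T_K\ge t_{jd}\ge(1+g/(4L))^j$. Since $j$ is at least a constant multiple of $1/\epsilon$, with a constant depending only on $\phi$, the theorem follows.
\end{proof}

\end{document}
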